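\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Theory of Unordered Markov Samples:\\ Sharp Expander Bounds and a Hilbert--Schmidt Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far a Markov sample is from an independent sample once its order is forgotten. Consider a stationary walk with expansion parameter $\la$ whose states carry $d$ labels. We show that every symmetric test of the labels has advantage at most $10\la\sqrt{d-1}$, whatever the length of the walk and the frequencies of the labels. This order is optimal for every length $n\ge2$. The result settles the dependence on the alphabet left open by Golowich and Vadhan, and it improves the bound $O(\la d)$ of Jeronimo, Mittal and Roy. The proof treats the law of the histogram as the output of a decentralized iteration and applies the average--disagreement analysis used in decentralized kernel learning. On general state spaces we prove a dichotomy. A shuffled reversible Markov sample and an independent sample are mutually contiguous if the centered transition operator is Hilbert--Schmidt with norm less than one, and they are asymptotically singular otherwise. In the first case we identify the limiting likelihood ratio, and every rate in probability of every permutation-invariant learning algorithm carries over from independent data without loss.
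\end{abstract}

\section{Introduction}

Random walks stand in for independent sampling in many subjects. In derandomization, a walk on an expander graph saves random bits. On a network, a walk may be the only available way to reach the data. In statistics and learning theory, observations often arrive along a Markov trajectory \cite{sz,yu,ztpm}. The procedure applied to such a sample frequently ignores its order, as do histograms, empirical risk minimizers and batch gradient methods. An ordered trajectory is easy to tell apart from an independent sequence. This paper asks whether the same holds for the unordered trajectory.

The finite version of the question is the following. Let $M$ be a doubly stochastic $m\times m$ matrix with second singular value $\la$, and give each vertex $v$ a label $\ell(v)\in\{1,\dots,d\}$. For a symmetric function $F$ with values in $[0,1]$, how large can
\begin{equation}\label{pathsum}
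\sum_{v_1,\dots,v_n}\Big(\frac1m\prod_{s=1}^{n-1}M_{v_sv_{s+1}}-\frac1{m^n}\Big)F\big(\ell(v_1),\dots,\ell(v_n)\big)
\end{equation}
be, uniformly in $n$?

We first review what is known. For two labels, Guruswami and Kumar \cite{gk} treated the sticky walk, and Cohen, Peri and Ta-Shma \cite{cpt} treated general expanders. The optimal order $\la$ was obtained in \cite{cmppt,gv}. For $d$ labels, the rarest of which has frequency $p_{\min}$, Golowich and Vadhan \cite{gv} proved the bound $(d/p_{\min})^{O(d)}\la$ and left open the true dependence on the alphabet. The best bounds known to us are due to Jeronimo, Mittal and Roy \cite{jmr}. They assume equally frequent labels and obtain $O(\la d)$ for general expanders, and $O(\la\sqrt d)$ for Cayley graphs of $\mathbb Z_d$. Local limit theorems \cite{kol,gol} describe long walks when the alphabet is fixed. None of these results applies to continuous observations. For such observations, the effect of forgetting the order has been studied in two models built from independent pieces: shuffled independent variables with unequal laws \cite{hn}, and independent pairs whose matching has been lost \cite{bh,hlp,jwx}.

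Our starting point lies in another subject. Yu, Shi and Zhou \cite{ysz}, building on \cite{rr,rrr}, compare decentralized and centralized kernel gradient descent through a path sum with weights of the form \eqref{pathsum}. In their work a product of local gradient operators takes the place of $F$. To bound the sum \cite[Section 5.4.1]{ysz}, they run an auxiliary recursion in which every node applies its own operator and then averages with its neighbors, and they split this recursion into a network average and a disagreement. The spectral gap damps the disagreement. The average is affected only to second order, and the contraction of the centralized operator controls the accumulation over time.

We use this idea with the local operator ``add the label of $v$ to the histogram'', acting on densities relative to the multinomial law. The alphabet size then enters through one exact identity, and the Efron--Stein inequality supplies the contraction. A splitting into parallel and perpendicular parts is also standard for expander walks, and \cite{gv} gives bounds in unweighted $\ell^2$ for permutation branching programs. The multinomial weights are what allow us to reach total variation. The outcome is the optimal bound of order $\la\sqrt d$ for all chains and all labelings.

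We then remove both the finiteness of the alphabet and the smallness of $\la$. This needs a second estimate of the path sum, in which a path is written as the union of two matchings. It yields an exact criterion for a shuffled reversible chain to be contiguous to an independent sample. To our knowledge this criterion is new.

\medskip
\noindent\textbf{Notation.} The symbols $\|\cdot\|$ and $\|\cdot\|_{\HS}$ denote a Hilbert space or operator norm and the Hilbert--Schmidt norm. We write $S_n$ for the symmetric group and $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. Two sequences of laws $P_n,Q_n$ are \emph{mutually contiguous} if, for every sequence of events, $P_n(B_n)\to0$ is equivalent to $Q_n(B_n)\to0$.

\section{Main results and discussions}

\subsubsection*{Chains, labels and shuffling}

Let $(X_i)_{i\ge1}$ be a stationary Markov chain on a standard Borel space $\X$ with marginal law $\mu$. On $L^2(\mu)$ define
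\[
Mf(x)=\E[f(X_2)\mid X_1=x],\qquad \Pi f=\int f\,d\mu,\qquad W=M-\Pi,\qquad \la=\|W\|.
\]
Then $W\Pi=\Pi W=0$. The chain is reversible if $M=M^*$, and we assume this only where stated. Let $P_n$ be the law of $(X_{\sigma(1)},\dots,X_{\sigma(n)})$, where $\sigma\in S_n$ is uniform and independent of the chain, and let $Q_n=\mu^{\otimes n}$.

A \emph{labeling} is a measurable map $\ell:\X\to\{1,\dots,d\}$ with $d\ge2$ and $p_a=\mu(\ell=a)>0$ for all $a$. The histogram of $\ell(X_1),\dots,\ell(X_n)$ is denoted by $N_n\in\mathbb Z^d$. Its law is $P_n^\ell$ for the chain and the multinomial law $Q_n^\ell$ for independent sampling. The largest value of \eqref{pathsum} is $\TV(P_n^\ell,Q_n^\ell)$.

\subsubsection*{Results for finite alphabets}

\begin{thm}\label{thm:upper}
For every stationary chain, every labeling and every $n\ge1$,
\[
\TV(P_n^\ell,Q_n^\ell)\le10\,\la\sqrt{d-1}.
\]
If $\la\sqrt{d-1}\le1/10$ and $\min_ap_a\ge8\la^2$, then also $\chi^2(P_n^\ell\,\|\,Q_n^\ell)\le48\la^2(d-1)$.
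\end{thm}

The total variation bound does not involve the label frequencies. It is attained up to a constant at every length, already by reversible chains with equally frequent labels.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $0<\la_0<1$. There is a symmetric doubly stochastic matrix with at most $d$ states and $\la\le\la_0$ such that, when each state is its own label,
\[
\TV(P_n^\ell,Q_n^\ell)\ge\frac1{4000}\min\{1,\la_0\sqrt d\}\qquad\text{for all }n\ge2.
\]
\end{thm}

Thus the worst case of \eqref{pathsum} has exact order $\min\{1,\la\sqrt d\}$.

\subsubsection*{Results for general state spaces}

For a chain with $d$ states one has $\|W\|_{\HS}\le\la\sqrt{d-1}$, which suggests a parameter that does not refer to the number of states. The operator $W$ is Hilbert--Schmidt exactly when $(X_1,X_2)$ has a square integrable density $1+w$ with respect to $\mu\otimes\mu$. In that case $dP_n/dQ_n$ equals
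\begin{equation}\label{Ln}
L_n[w](x_1,\dots,x_n)=\frac1{n!}\sum_{\sigma\in S_n}\prod_{i=1}^{n-1}\big(1+w(x_{\sigma(i)},x_{\sigma(i+1)})\big).
\end{equation}

\begin{thm}\label{thm:stable}
For every $n$ we have $\TV(P_n,Q_n)\le3\|W\|_{\HS}$. If two chains with the same marginal law satisfy $\|W\|,\|W'\|\le\la_0<1$ and $\|W\|_{\HS},\|W'\|_{\HS}\le h$, then for every $n$
\[
\TV(P_n,P_n')\le\frac1{1-\la_0}\exp\Big(\frac{4(h+1)^2}{1-\la_0}\Big)\|W-W'\|_{\HS}.
\]
\end{thm}

This uniform stability leads to a limit theorem. When $\la<1$, the asymptotic covariance operator on the space $L^2_0(\mu)$ of centered functions is
\begin{equation}\label{Gamma}
\Gamma=I+\sum_{k\ge1}(W^k+W^{*k})=(I-W)^{-1}(I-WW^*)(I-W^*)^{-1}\succeq\frac{1-\la}{1+\la}I.
\end{equation}
If $W$ is Hilbert--Schmidt, so is $\Gamma-I$. Let $v_l$ be the eigenvalues of $\Gamma$, let $Z_l$ be independent standard normal variables, and set
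\begin{equation}\label{Linf}
L_\infty(\Gamma)=\prod_lv_l^{-1/2}\exp\Big(\frac12\big(1-v_l^{-1}\big)Z_l^2\Big).
\end{equation}
The product converges almost surely to a positive limit because $\sum_l(v_l-1)^2<\infty$.

\begin{thm}\label{thm:dich}
\textup{(i)} Suppose that $W$ is Hilbert--Schmidt and $\la<1$. Under $Q_n$, the variables $L_n[w]$ are uniformly integrable and converge in law to $L_\infty(\Gamma)$. The sequences $P_n$ and $Q_n$ are mutually contiguous, and
\[
\lim_{n\to\infty}\TV(P_n,Q_n)=\tfrac12\E|L_\infty(\Gamma)-1|<1.
\]
\textup{(ii)} For every reversible chain that does not satisfy the hypothesis of \textup{(i)}, $\TV(P_n,Q_n)\to1$.
\end{thm}

Part (ii) is the singular half of the Feldman--H\'ajek theorem, seen through the central limit theorem. The substance is in part (i): asymptotically, no symmetric statistic detects the dependence better than the Gaussian limit of the empirical process does. We do not claim that the hypothesis is necessary for nonreversible chains.

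\begin{cor}\label{cor:learn}
Let the inputs $X_i$ satisfy the hypothesis of Theorem \ref{thm:dich}\textup{(i)}, and let the outputs be drawn independently from $\rho(\cdot\mid X_i)$ given the inputs. There is a function $\omega$, depending only on the input chain and with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds for all $n$ and $\rho$. If a possibly randomized algorithm meets a guarantee with probability at least $1-\delta$ on $n$ independent examples with input law $\mu$, then it meets the same guarantee with probability at least $1-\omega(\delta)$ on the $n$ shuffled Markov examples.
\end{cor}

A permutation-invariant algorithm needs no shuffle. The usual reduction to independent data by thinning or blocking \cite{yu} divides the sample size by a factor of order $\log n$ under geometric mixing. Analyses that avoid this loss, such as \cite{ztpm}, concern particular estimators. Corollary \ref{cor:learn} applies to all algorithms at once and changes only the confidence level. The function $\omega$ is not explicit, and we do not claim that exponential tail bounds are preserved.

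\section{Key decomposition and basic lemmas}

Fix a labeling. Let $q_k$ be the probability mass function of $Q_k^\ell$, and put $\HH_k=L^2(q_k)$, with $\HH_0=\mathbb R$. Let $\mathbf u_a$ be the $a$-th unit vector. If $c$ is a histogram of $k$ labels and $c_a\ge1$, then
\begin{equation}\label{ratio}
q_{k-1}(c-\mathbf u_a)=\frac{c_a}{kp_a}\,q_k(c).
\end{equation}
For a state $x$ with label $a$, define the \emph{local operator} $A_{k,x}:\HH_{k-1}\to\HH_k$ by
\[
(A_{k,x}f)(c)=\frac{c_a}{kp_a}f(c-\mathbf u_a),
\]
with value zero when $c_a=0$. By \eqref{ratio}, it maps the density of a random histogram to the density of that histogram with the label $a$ added.

We regard $F\in L^2(\mu;\HH_{k-1})$ as the random variable $F_{X_k}(N_{k-1})$ in $L^2(Q_k)$, which has the same norm. Under $Q_k$, the conditional density of $X_k$ given $N_k=c$ is $c_{\ell(x)}/(kp_{\ell(x)})$. Therefore
\begin{equation}\label{proj}
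\int A_{k,x}F_x\,d\mu(x)=\mathsf S_kF,\qquad\text{where }\ \mathsf S_k=\E_{Q_k}[\,\cdot\mid N_k].
\end{equation}
The orthogonal projection $\mathsf S_k$ plays the role of the centralized step.

Rare labels give the local operators large norms, so we truncate. Fix $K\ge1$. Call a histogram $c$ of $k$ labels \emph{regular} if $c_a\le Kkp_a$ for all $a$. Let $T_k$ be multiplication by the indicator of regularity, and let $\Omega_k$ be the event that $N_1,\dots,N_k$ are all regular. Define $g_k\in L^2(\mu;\HH_k)$ by the decentralized iteration
\begin{equation}\label{iter}
g_0=1,\qquad g_k=M^*\big[x\mapsto T_kA_{k,x}g_{k-1,x}\big],
\end{equation}
where $M^*$ acts on the variable $x$. Its \emph{average} is $\bar g_k=\Pi g_k\in\HH_k$, and its \emph{disagreement} is $r_k=g_k-\bar g_k$.

\begin{pro}\label{pro:dec}
For the Markov chain, $\bar g_k(c)q_k(c)=\PP(N_k=c,\ \Omega_k)$. Moreover, for $k\ge1$,
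\begin{align}
\bar g_k&=T_k\big(\mathsf S_k\bar g_{k-1}+\mathsf S_kr_{k-1}\big),\label{avg}\\
r_k&=W^*\big[x\mapsto T_k(A_{k,x}\bar g_{k-1}-\mathsf S_k\bar g_{k-1})\big]+W^*\big[x\mapsto T_kA_{k,x}r_{k-1,x}\big].\label{dis}
\end{align}
\end{pro}

\begin{proof}
We claim that $g_{k,x}(c)$ is the density of $(N_k,X_{k+1})$ on $\Omega_k$ with respect to $q_k\otimes\mu$. For $k=0$ this is stationarity. If it holds for $k-1$, then $T_kA_{k,x}g_{k-1,x}$ is the density of $(N_k,X_k)$ on $\Omega_k$. By the Markov property, applying $M^*$ replaces $X_k$ by $X_{k+1}$. This proves the claim, and integration in $x$ gives the first assertion. The two identities follow from $M^*=\Pi+W^*$, from \eqref{proj}, and from $\Pi W^*=W^*\Pi=0$.
\end{proof}

For $f\in\HH_{k-1}$, the energy removed by the centralized step is
\[
\DD_k(f)=\|f-\mathsf S_kf\|^2_{L^2(Q_k)}=\|f\|^2-\|\mathsf S_kf\|^2 .
\]
The next lemma bounds the spread of the local operators by this energy.

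\begin{lem}\label{lem:local}
For $k\ge1$, $f\in\HH_{k-1}$ and $x\in\X$,
\begin{gather}
\|T_kA_{k,x}f\|^2\le K\|f\|^2,\label{l1}\\
\int\|A_{k,x}f-\mathsf S_kf\|^2\,d\mu(x)=\frac{d-1}k\|f\|^2+\DD_k(f),\label{l2}\\
\DD_k(f)\ge\frac1k\Var_{q_{k-1}}(f).\label{l3}
\end{gather}
\end{lem}

\begin{proof}
Let $a=\ell(x)$. By \eqref{ratio},
\[
\|A_{k,x}f\|^2=\sum_{c'}q_{k-1}(c')\frac{c'_a+1}{kp_a}f(c')^2 .
\]
The truncation keeps only terms in which the fraction is at most $K$, which gives \eqref{l1}. Multiply the display by $p_a$ and sum over $a$. Since $\sum_a(c_a'+1)=k-1+d$, we get $\int\|A_{k,x}f\|^2d\mu=(1+\frac{d-1}k)\|f\|^2$. Subtracting $\|\mathsf S_kf\|^2$ and using \eqref{proj} gives \eqref{l2}.

For $k=1$, both sides of \eqref{l3} vanish. For $k\ge2$, regard $f$ as a symmetric function of $k-1$ independent labels. Let $\iota$ be its expected conditional variance given all labels but one. With $k$ independent labels $Y_1,\dots,Y_k$, and $Y_{-i}$ the list without $Y_i$, we have
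\[
\mathsf S_kf=\frac1k\sum_{i=1}^kf(Y_{-i}),\qquad \E\big[f(Y_{-i})f(Y_{-j})\big]=\|f\|^2-\iota\quad(i\ne j).
\]
Hence $\DD_k(f)=(k-1)\iota/k$. The Efron--Stein inequality \cite{es} states that $\Var(f)\le(k-1)\iota$.
\end{proof}

We shall use two classical facts.

\begin{lem}\label{lem:classical}
\textup{(i) (Maximal ergodic inequality \cite{kre}.)} If $(\xi_i)$ is stationary and nonnegative, then
$\PP(\sup_kk^{-1}\sum_{i\le k}\xi_i>t)\le\E\xi_1/t$ for all $t>0$.

\textup{(ii) (Gordin and Lif\v sic \cite{gl}.)} If the chain is ergodic and $f\in(I-M)L^2(\mu)$, then $n^{-1/2}\sum_{i\le n}f(X_i)$ converges in law to a centered normal variable whose variance is the limit of the variances.
\end{lem}

When $\la<1$, part (ii) applies to every $f\in L_0^2(\mu)$, with variance $\langle f,\Gamma f\rangle$. The last lemma is a local limit theorem of a kind that goes back to Kolmogorov \cite{kol}. We prove it to show that $\la<1$ is the only condition needed.

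\begin{lem}\label{lem:llt}
Fix a chain with $\la<1$ and a labeling. Put $\varphi_a=1_{\{\ell=a\}}-p_a$, and let $\phi$ be the centered normal density on $\mathbb R^{d-1}$ with covariance $(\langle\varphi_a,\Gamma\varphi_b\rangle)_{a,b<d}$. Then, uniformly over histograms $c$ of $n$ labels,
\[
n^{(d-1)/2}\,\PP(N_n=c)-\phi\big(n^{-1/2}(c_a-np_a)_{a<d}\big)\longrightarrow0.
\]
\end{lem}

\begin{proof}
The covariance is nonsingular by \eqref{Gamma}. Let $\theta\in[-\pi,\pi]^{d-1}$, put $\theta_d=0$, and let $D$ be multiplication by $\exp(\mathrm i\theta_{\ell(x)})$. Write $f^\perp=f-\Pi f$ and $v=\|(D1)^\perp\|^2$. Then $c_1|\theta|^2\le v\le1$, where $c_1>0$ depends only on $(p_a)$. For a unit vector $f$ and $g=Mf$,
\[
1-\|MDMf\|^2=\big(1-\|g\|^2\big)+\big(\|Dg\|^2-\|MDg\|^2\big)\ge(1-\la^2)\big(\|f^\perp\|^2+\|(Dg)^\perp\|^2\big).
\]
From $Dg=(\Pi f)D1+Dg^\perp$ we get $|\Pi f|\sqrt v\le\|(Dg)^\perp\|+\|f^\perp\|$. Therefore
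\[
v=v|\Pi f|^2+v\|f^\perp\|^2\le3\big(\|f^\perp\|^2+\|(Dg)^\perp\|^2\big),
\]
and so $\|MDM\|^2\le1-(1-\la^2)v/3$. The characteristic function of $N_n$ at $\theta$ is $\Pi(MD)^n1$. For $n\ge2$ its modulus is at most $\|MDM\|^{\lfloor n/2\rfloor}\le\exp(-c_2n|\theta|^2)$ with $c_2>0$. Substitute $\theta=t/\sqrt n$ in the Fourier inversion formula. Lemma \ref{lem:classical}(ii) gives pointwise convergence of the centered characteristic function, and dominated convergence gives the claim.
\end{proof}

\section{Estimates on $r_k$ and $\bar g_k$}

In this section we assume $0<\ep:=\la\sqrt{d-1}\le1/10$ and take $K=1/(8\la^2)$. We abbreviate
\[
\alpha_k=\|\bar g_k\|^2,\qquad \beta_k=\|r_k\|^2,\qquad \DD_k=\DD_k(\bar g_{k-1}).
\]

\begin{pro}\label{pro:step}
For every $k\ge1$,
\[
\beta_k\le\frac14\beta_{k-1}+2\la^2\DD_k+\frac{2\ep^2}k\alpha_{k-1},\qquad\quad
\alpha_k\le\alpha_{k-1}-\frac12\DD_k+3\beta_{k-1}.
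\]
\end{pro}

\begin{proof}
The operator $W^*$ has norm $\la$ on $L^2(\mu;\HH_k)$, and $T_k$ is a contraction. Apply \eqref{l2} to the first term of \eqref{dis} and \eqref{l1} to the second. This gives
\[
\beta_k\le2\la^2\Big(\frac{d-1}k\alpha_{k-1}+\DD_k\Big)+2\la^2K\beta_{k-1},
\]
which is the first inequality.

Since $\Pi r_{k-1}=0$, the variables $r_{k-1}$ and $\bar g_{k-1}$ are orthogonal in $L^2(Q_k)$. Hence
\[
\langle\mathsf S_k\bar g_{k-1},\mathsf S_kr_{k-1}\rangle=\langle\mathsf S_k\bar g_{k-1}-\bar g_{k-1},r_{k-1}\rangle\le\sqrt{\DD_k\beta_{k-1}}.
\]
By \eqref{avg}, $\alpha_k\le\alpha_{k-1}-\DD_k+2\sqrt{\DD_k\beta_{k-1}}+\beta_{k-1}$. Finally, $2\sqrt{\DD_k\beta_{k-1}}\le\frac12\DD_k+2\beta_{k-1}$.
\end{proof}

The source term $\ep^2/k$ is not summable. It is balanced by the contraction \eqref{l3}, which has the same order in $k$.

\begin{pro}\label{pro:unif}
For every $n$, $\ \alpha_n\le1+48\ep^2$ and $\PP(\Omega_n^c)\le16\ep^2$.
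\end{pro}

\begin{proof}
Proposition \ref{pro:step} gives
\[
\alpha_k+6\beta_k\le\alpha_{k-1}+\frac92\beta_{k-1}-\Big(\frac12-12\la^2\Big)\DD_k+\frac{12\ep^2}k\alpha_{k-1}.
\]
We have $\frac12-12\la^2\ge\frac14+12\ep^2$ because $\la^2\le\ep^2\le1/100$. The mean of $\bar g_{k-1}$ is $\PP(\Omega_{k-1})\le1$, so \eqref{l3} gives $\DD_k\ge\max\{0,(\alpha_{k-1}-1)/k\}$. With $\Phi_k=\alpha_k-1+6\beta_k$ we obtain
\[
\Phi_k\le\Big(1-\frac1{4k}\Big)(\alpha_{k-1}-1)+\frac92\beta_{k-1}+\frac{12\ep^2}k
\le\Big(1-\frac1{4k}\Big)\Phi_{k-1}+\frac{48\ep^2}{4k}.
\]
Since $\Phi_0=0$, induction gives $\Phi_n\le48\ep^2$.

For the second bound, apply Lemma \ref{lem:classical}(i) with $\xi_i=1_{\{\ell(X_i)=a\}}$ and $t=Kp_a$. The probability that the label $a$ ever violates regularity is at most $1/K$. Hence $\PP(\Omega_n^c)\le8\la^2d\le16\ep^2$.
\end{proof}

\section{Estimates on $L_n[w]$}

An $L^2$ bound on the likelihood ratio cannot hold for all $\la<1$, since \eqref{Linf} has infinite variance as soon as some $v_l\ge2$. We prove an $L^1$ bound instead. Such a bound is trivial for a Markov kernel. We prove it for complex kernels, where it gives stability through Cauchy's estimate.

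Call $w\in L^2(\mu\otimes\mu;\mathbb C)$ \emph{admissible} if its integral in either variable vanishes and the operator with kernel $w$ has norm less than one. Let $s_l$ be the singular values of this operator. Define $L_n[w]$ by \eqref{Ln}, and put
\begin{equation}\label{Theta}
\Theta(w)=\prod_l\frac{1+s_l^2}{1-s_l^2}\le\exp\Big(\frac{2\sum_ls_l^2}{1-\max_ls_l^2}\Big).
\end{equation}
All integrals below are products of square integrable kernels along paths, or along cycles with at least two edges. They converge absolutely.

\subsection{Preliminary representations}

For $\sigma\in S_k$, let $R_\sigma$ be its permutation matrix restricted to the vectors of $\mathbb R^k$ with zero sum. Let $\Lambda_\sigma=\bigoplus_{j=0}^{k-1}\wedge^jR_\sigma$ be the induced map on the exterior algebra, and let $J$ act as $(-1)^j$ on the $j$-th summand. These maps are orthogonal, and $\Lambda_\sigma^T\Lambda_\tau=\Lambda_{\sigma^{-1}\tau}$. With $C$ running over the cycles of $\sigma$,
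\[
\sum_j(-t)^j\tr\wedge^jR_\sigma=\det(I-tR_\sigma)=\frac1{1-t}\prod_C\big(1-t^{|C|}\big).
\]
Taking $t\to1$ and $t=-1$ gives the classical identities for hook characters,
\begin{equation}\label{hooks}
\tr(J\Lambda_\sigma)=k\cdot1_{\{\sigma\text{ is a $k$-cycle}\}},\qquad
\tr\Lambda_\sigma=\frac12\prod_C\big(1-(-1)^{|C|}\big).
\end{equation}
For an admissible kernel $w$ and points $x_1,\dots,x_k,y_1,\dots,y_k$, define the matrix
\[
U_k[w]=\frac1{k!}\sum_{\sigma\in S_k}\prod_{i=1}^k\big(1+w(y_i,x_{\sigma(i)})\big)\,\Lambda_\sigma .
\]
Its block with $j=0$ is a normalized permanent, the likelihood ratio of the broken sample problem \cite{bh,hlp,jwx}. The cycle computation of a second moment in the next proof is known for that block; see \cite{jwx}. The other blocks will serve to force two matchings to form a single path.

\begin{pro}\label{pro:U}
If the $2k$ points are independent with law $\mu$, then $\E\|U_k[w]\|_{\HS}^2\le\Theta(w)$.
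\end{pro}

\begin{proof}
Let $G$ be the operator with kernel $1+w$, and let $B=G^*G$. The nonzero eigenvalues of $B$ are $1$ and the nonzero $s_l^2$. Expanding the square gives
\[
\E\|U_k[w]\|_{\HS}^2=\frac1{k!^2}\sum_{\sigma,\tau}\tr(\Lambda_{\sigma^{-1}\tau})\,
\E\prod_i\overline{\big(1+w(y_i,x_{\sigma(i)})\big)}\big(1+w(y_i,x_{\tau(i)})\big).
\]
The expectation factors over the cycles $C$ of $\sigma^{-1}\tau$, and the factor of $C$ is $\tr B^{|C|}$. By \eqref{hooks},
\[
2\,\E\|U_k[w]\|_{\HS}^2=\frac1{k!}\sum_{\sigma\in S_k}\prod_Cb_{|C|},\qquad b_j=\big(1-(-1)^j\big)\tr B^j .
\]
By the cycle index formula, the right side is the coefficient of $t^k$ in
\[
\exp\Big(\sum_{j\ge1}\frac{b_jt^j}j\Big)=\frac{1+t}{1-t}\prod_l\frac{1+ts_l^2}{1-ts_l^2}.
\]
The coefficients of $(1+t)/(1-t)$ lie in $[0,2]$. Those of the product over $l$ are nonnegative and sum to $\Theta(w)$. The coefficient of $t^k$ is therefore at most $2\Theta(w)$.
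\end{proof}

\subsection{A bound uniform in the length}

\begin{pro}\label{pro:L1}
For every admissible $w$ and every $n\ge1$, $\ \|L_n[w]\|_{L^1(Q_n)}\le\Theta(w)$.
\end{pro}

\begin{proof}
Let $k=\lceil n/2\rceil$ and $\check w(y,x)=w(x,y)$, so that $\Theta(\check w)=\Theta(w)$. Put $U=U_k[\check w]$ and $V=U_k[w]$. By \eqref{hooks},
\begin{equation}\label{cycle}
\tr(JU^TV)=\frac1{k!\,(k-1)!}\sum_{\substack{\sigma,\tau\in S_k\\ \sigma^{-1}\tau\text{ a $k$-cycle}}}\ \prod_{i=1}^k\big(1+w(x_{\sigma(i)},y_i)\big)\big(1+w(y_i,x_{\tau(i)})\big).
\end{equation}
The sum has $k!\,(k-1)!$ terms. In each term, the arcs $x_{\sigma(i)}\to y_i\to x_{\tau(i)}$ form one directed cycle through all $2k$ points.

Let $U'$ and $V'$ be the integrals of $U$ and $V$ over $y_k$. This integration deletes the factor with $i=k$ in each of them. Replacing $V$ by $V'$ in \eqref{cycle} deletes the arc that leaves $y_k$, and turns every cycle into a directed path through all $2k$ points. Replacing $U$ by $U'$ as well leaves a directed path through the $2k-1$ points other than $y_k$. Set
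\[
\Psi=\tr(JU^TV')\ \text{ if }n=2k,\qquad \Psi=\tr\big(J(U')^TV'\big)\ \text{ if }n=2k-1 .
\]
In both cases $\Psi$ is an average of products of $1+w$ along orderings of its $n$ variables. Its symmetrization over $S_n$ is thus $L_n[w]$, and symmetrization does not increase the $L^1$ norm. The Cauchy--Schwarz inequality, Jensen's inequality for the integration over $y_k$, and Proposition \ref{pro:U} now give
\[
\|L_n[w]\|_{L^1}\le\E|\Psi|\le\big(\E\|U\|_{\HS}^2\big)^{1/2}\big(\E\|V\|_{\HS}^2\big)^{1/2}\le\Theta(w).\qedhere
\]
\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ep=\la\sqrt{d-1}$. If $\ep=0$ the sample is independent, and if $\ep>1/10$ the bound is trivial. Otherwise Proposition \ref{pro:unif} applies. By Proposition \ref{pro:dec}, the density $L=dP_n^\ell/dQ_n^\ell$ satisfies $L\ge\bar g_n$, and $\bar g_n$ has mean $\PP(\Omega_n)$. Hence
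\[
\TV(P_n^\ell,Q_n^\ell)=\E_{q_n}(1-L)_+\le\|1-\bar g_n\|=\big(\alpha_n-1+2\PP(\Omega_n^c)\big)^{1/2}\le\sqrt{80}\,\ep .
\]
If $\min_ap_a\ge8\la^2=1/K$, every histogram is regular. Then $L=\bar g_n$, and the $\chi^2$ divergence equals $\alpha_n-1\le48\ep^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m=2^j$ satisfy $m\le d<2m$. On $\X=\{\pm1\}\times\mathbb F_2^{\,j-1}$ with the uniform law, define
\[
H\big((s,u),(s',u')\big)=ss'(-1)^{u\cdot u'} .
\]
This kernel is symmetric and centered in each variable. As an operator on $L^2(\mu)$ it has $\|H\|=\sqrt{2/m}$ and $\|H\|_{\HS}=1$. Put $\eta=\min\{\la_0\sqrt{m/2},\,1/15\}$, and take the transition probabilities $(1+\eta H(x,x'))/m$. Then $W=\eta H$ and $\la=\eta\sqrt{2/m}\le\la_0$. Moreover $\la^2(m-1)\le2\eta^2<1/100$ and $8\la^2\le1/m$. Theorem \ref{thm:upper} shows that $L=dP_n/dQ_n$, which is a function of the histogram, satisfies $\|L-1\|_{L^2}\le10\eta$.

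Consider the symmetric statistic $F=\binom n2^{-1/2}\sum_{i<i'}H(X_i,X_{i'})$. Under $Q_n$ and given the second coordinates, it is a centered polynomial of degree two in independent signs, with variance one. Bonami's inequality \cite{bon} bounds the $L^4$ norm of such a polynomial by $3$, so $\|F\|_{L^4(Q_n)}\le3$. For the chain, $\E H(X_i,X_{i+k})=\eta^k\tr H^{k+1}$. Here $\tr H^2=1$ and $|\tr H^{k+1}|\le1$. Since $n-1\ge\binom n2^{1/2}$,
\[
\E_{Q_n}[(L-1)F]=\binom n2^{-1/2}\sum_{k=1}^{n-1}(n-k)\eta^k\tr H^{k+1}\ge\eta-\frac{\eta^2}{1-\eta}\ge0.9\,\eta .
\]
H\"older's inequality gives
\[
0.81\,\eta^2\le\|L-1\|_{L^1}\|L-1\|_{L^2}\|F\|_{L^4}^2\le180\,\eta\,\TV(P_n^\ell,Q_n^\ell).
\]
The theorem follows because $\eta\ge\min\{1,\la_0\sqrt d\}/15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
For the first bound we may assume $0<h_0:=\|W\|_{\HS}<1/3$. The map $z\mapsto L_n[zw]-1$ is a polynomial with values in $L^1(Q_n)$, and it vanishes at zero. On the disc $|z|\le1/(2h_0)$, Proposition \ref{pro:L1} and \eqref{Theta} bound its norm by $\exp(2/3)+1<3$. The Schwarz lemma, applied after composing with a norming functional, gives $\|L_n[w]-1\|_{L^1}\le6h_0$.

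For the second bound, assume $w\ne w'$ and put
\[
w_t=w+t(w'-w),\qquad u=\frac{w'-w}{\|W'-W\|_{\HS}},\qquad \varrho=\frac{1-\la_0}2 .
\]
For $0\le t\le1$ and $|z|\le\varrho$, the kernel $w_t+zu$ is admissible. Its operator norm is at most $1-\varrho$, and its Hilbert--Schmidt norm is at most $h+1$. Hence $\|L_n[w_t+zu]\|_{L^1}\le\exp(2(h+1)^2/\varrho)$. Cauchy's estimate at $z=0$ yields
\[
\Big\|\frac d{dt}L_n[w_t]\Big\|_{L^1}\le\varrho^{-1}\exp\big(2(h+1)^2/\varrho\big)\,\|W'-W\|_{\HS}.
\]
Integrate over $t\in[0,1]$ and divide by two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(i) Choose increasing finite partitions that generate the $\sigma$-field, and ignore null cells. Let $C_j$ be the conditional expectation given the $j$-th partition. Then $C_jMC_j$ is a Markov operator with stationary law $\mu$. Its centered part $W_j=C_jWC_j$ satisfies $\|W_j\|\le\la$ and $\|W_j\|_{\HS}\le\|W\|_{\HS}$. Since $C_j\to I$ strongly, $\|W_j-W\|_{\HS}\to0$. With $w_j$ the kernel of $W_j$, Theorem \ref{thm:stable} gives
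\begin{equation}\label{approx}
\lim_{j\to\infty}\ \sup_n\big\|L_n[w]-L_n[w_j]\big\|_{L^1(Q_n)}=0 .
\end{equation}

Fix $j$ and label each state by its cell. The kernel $w_j$ depends only on the labels, so $L_n[w_j]$ is the likelihood ratio of the histogram. The covariance operator $\Gamma_j$ of this chain preserves the centered functions of the label, and it is the identity on their orthogonal complement. Apply Lemma \ref{lem:llt} to this chain and to the independent chain. On bounded sets of normalized histograms, $L_n[w_j]$ converges uniformly to the ratio of the two normal densities. Under $Q_n$ it therefore converges in law to $L_\infty(\Gamma_j)$. All these variables are nonnegative with mean one, so $(L_n[w_j])_n$ is uniformly integrable. By \eqref{approx}, so is $(L_n[w])_n$.

We now let $j\to\infty$. We have $\|W_j^k-W^k\|_{\HS}\le k\la^{k-1}\|W_j-W\|_{\HS}$. Together with \eqref{Gamma}, this shows that $I-\Gamma_j^{-1}$ converges to $A=I-\Gamma^{-1}$ in Hilbert--Schmidt norm. In terms of the eigenvalues $a_l$ of $A$,
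\[
2\log L_\infty(\Gamma)=\sum_la_l(Z_l^2-1)+\sum_l\big(a_l+\log(1-a_l)\big).
\]
The first sum can be realized as the double Wiener integral of $A$ for an isonormal process on $L_0^2(\mu)$. That integral is linear in $A$ and has variance $2\|A\|_{\HS}^2$. The second sum is the logarithm of the Carleman--Fredholm determinant $\det_2(I-A)>0$, which is continuous in Hilbert--Schmidt norm \cite[Chapter 9]{sim}. Hence $L_\infty(\Gamma_j)\to L_\infty(\Gamma)$ in law. Testing against bounded Lipschitz functions and using \eqref{approx}, we conclude that $L_n[w]\to L_\infty(\Gamma)$ in law.

Uniform integrability gives $\E L_\infty(\Gamma)=1$ and the stated limit of $\TV$. This limit equals $\E(1-L_\infty(\Gamma))_+$, which is less than one. For any event $B$ and any $t>0$,
\begin{equation}\label{contig}
P_n(B)\le tQ_n(B)+\E_{Q_n}(L_n[w]-t)_+,\qquad Q_n(B)\le t^{-1}P_n(B)+Q_n(L_n[w]\le t).
\end{equation}
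Uniform integrability and $L_\infty(\Gamma)>0$ now give contiguity in both directions.

(ii) Suppose first that $Wf=\pm f$ for some real unit vector $f$, which is then centered. It follows that $f(X_{i+1})=\pm f(X_i)$ almost surely. For the plus sign, consider the event that all the values $f(X_i)$ are equal. For the minus sign, consider the event $|\sum_if(X_i)|\le n^{1/4}$. In each case the probability tends to one under $P_n$ and to zero under $Q_n$.

Now suppose that neither $1$ nor $-1$ is an eigenvalue of $W$. The chain is then ergodic. The operator $W$ is not Hilbert--Schmidt, since otherwise compactness and self-adjointness would force $\la<1$. For $\theta<1$, let $\mathcal V_\theta\subset L_0^2(\mu)$ be the spectral subspace of $W$ for $[-\theta,\theta]$. The union of these subspaces is dense. On $\mathcal V_\theta$, Lemma \ref{lem:classical}(ii) applies with covariance operator $\Gamma=I+2W(I-W)^{-1}$.

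Since $|2t/(1-t)|\ge|t|$ on $(-1,1)$, there are finite-dimensional subspaces $\mathcal F\subset\mathcal V_\theta$, with varying $\theta$, for which $R=\|\Gamma_{\mathcal F}-I\|_{\HS}$ is arbitrarily large. Here $\Gamma_{\mathcal F}$ is the compression of $\Gamma$ to $\mathcal F$, and its eigenvalues satisfy $0<v_l\le1+R$. The normalized sums of an orthonormal basis of $\mathcal F$ converge in law to $N(0,\Gamma_{\mathcal F})$ under $P_n$ and to $N(0,I)$ under $Q_n$. Total variation is lower semicontinuous under weak convergence, and it is at least one minus the Hellinger affinity. Therefore
\[
\liminf_n\TV(P_n,Q_n)\ge1-\prod_l\Big(1+\frac{(v_l-1)^2}{4v_l}\Big)^{-1/4}\ge1-\Big(1+\frac{R^2}{4(1+R)}\Big)^{-1/4}.
\]
Letting $R\to\infty$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learn}]
Given the shuffled inputs, the outputs and the internal randomness of the algorithm have the same conditional law in both models. The joint likelihood ratio is therefore $L_n[w]$. By the first inequality in \eqref{contig}, we may take
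\[
\omega(\delta)=\inf_{t>0}\Big\{t\delta+\sup_n\E_{Q_n}(L_n[w]-t)_+\Big\}.
\]
This tends to zero with $\delta$ by uniform integrability.
\end{proof}

\section{Examples}

\emph{Gaussian autoregression.} Let $X_{i+1}=\theta X_i+\sqrt{1-\theta^2}\,\xi_i$, with independent standard normal $X_1,\xi_1,\xi_2,\dots$ and $|\theta|<1$. The eigenvalues of $W$ on $L_0^2(\mu)$ are $\theta^l$ for $l\ge1$. Theorem \ref{thm:dich}(i) applies with $v_l=(1+\theta^l)/(1-\theta^l)$. However close $|\theta|$ is to one, no test based on the unordered sample distinguishes it from an independent standard normal sample with vanishing error.

\emph{Walks on the circle.} Let the steps of a stationary walk on $\mathbb R/\mathbb Z$ have an even density $f$. The eigenvalues of $W$ on $L_0^2(\mu)$ are the Fourier coefficients of $f$ at the nonzero frequencies, so $\la<1$. By Parseval's identity and Theorem \ref{thm:dich}, the shuffled walk is contiguous to a uniform sample exactly when $f\in L^2$. For $f(t)\propto|t|^{-b}$ on $[-1/2,1/2]$, it is contiguous when $0\le b<1/2$ and asymptotically singular when $1/2\le b<1$. All these power-law densities are bounded below. Thus neither a spectral gap nor Doeblin's condition can replace the Hilbert--Schmidt condition.

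\end{document}
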